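# On Achieving Maximum Multicast Throughput in Planar Quantum Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— When classical communication is free, a quantum link can be used in either direction, so a quantum network is an undirected network. We study the maximum rate at which a network of noiseless links and relay nodes can deliver Greenberger–Horne–Zeilinger (GHZ) states to a group of terminals. Our theorems concern planar networks whose terminals lie on one face. We show that (a) for any number of terminals, the maximum rate of stabilizer protocols is the optimum of a linear program of polynomial size, and (b) for three terminals, this optimum equals the Steiner strength, and is the capacity over all protocols that use local operations and classical communication. Classical network coding does not satisfy this min-max relation, even on a six-node network of this class. We also show that the relation fails for five terminals, by giving a network of Steiner strength 2 whose capacity over all protocols is exactly 15/8.**

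***Index Terms*— Conference Key, GHZ State, Multicast, Network Coding, Planar Networks, Stabilizer Protocols, Steiner Strength, Undirected Networks**

## I. Introduction

We consider multicast in a network of terminals and relays, in which the two directions of each link share its capacity. The basic question is which property of the network determines the highest achievable rate. For unicast the answer is the minimum cut. For broadcast it is the network strength, a minimum over partitions of the nodes.

Li, Li and Lau [1] examined the common generalization of these two quantities, the *Steiner strength*. They observed that it usually agrees with the multicast throughput, but that there are exceptions, and that it is NP-hard to compute. They then showed that the throughput with network coding [2] is given instead by a linear program, the *cFlow* LP.

The undirected model is exact for quantum networks with free classical communication, since teleportation [3] reverses the direction of any link. There, the unit of multicast is a GHZ state shared by the terminals. Such a state provides a conference key, with which any terminal can multicast a secret message. The capacity of a network without relays was recently shown to be its strength [4]–[6]. With relays, the Steiner strength remains an upper bound and classical network coding provides a lower bound. The gap found in [1] therefore reappears as a gap in our knowledge of the quantum capacity.

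In this paper we study that gap for planar networks whose terminals lie on one face. The number of relays and the link capacities are arbitrary. We obtain three results.

1. For any number of terminals, the maximum rate of stabilizer protocols, the quantum counterpart of linear codes, is the optimum of a linear program of polynomial size (Theorem 1).
2. For three terminals, the capacity over all protocols equals the Steiner strength (Theorem 2).
3. For five terminals, the capacity over all protocols can be smaller than the Steiner strength (Theorem 3).

The first result rests on describing a protocol by one alternating form for each face of the network. The optimal protocol is a Schur complement of a routing scheme. The second result requires a new min-max theorem for planar graphs. The third uses a converse that depends on the eigenvalues of a product of matrices around a cycle. We do not settle the case of four terminals, nor that of general topologies.

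Sec. II reviews earlier work. Sec. III introduces the model and a method for upper bounds. Sec. IV presents the linear program and proves it correct. Sec. V and Sec. VI treat three and five terminals, and Sec. VII concludes the paper.

## II. Related Work

Earlier lower bounds for quantum multicast come from classical schemes. Bäuml *et al.* [7] distribute GHZ states by packing Steiner trees. Kobayashi *et al.* [8] turn classical linear network codes into quantum protocols. Vrana and Christandl [9], and Salek and Winter [10], distill GHZ states at rates derived from the omniscience scheme of Csiszár and Narayan [11]. Our protocols can exceed the rate of every classical network code on the same graph.

On the converse side, Neumann *et al.* [12] proved the Steiner strength bound for conference keys when nodes have no quantum memory. They left open the optimal strategy in the presence of relays. The closest results to ours are those of Shekhar and Elkouss [4], Sun [5], and Ishihara *et al.* [6], who show that spanning tree packing is optimal among all protocols when every node is a terminal. Merging the nodes in each part of a partition extends their converse to networks with relays, so Corollary 1 below is theirs. We include its proof because it is a special case of the lemma we need for Theorem 3.

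Several of our tools are classical. Planar flows were described by face potentials by Hassin [13]. Our class of networks is the one for which Okamura and Seymour [14] characterized multicommodity flows. Simplifying a system of curves by opening its crossings is a technique from the study of graphs on surfaces [15]. We use the symplectic description of stabilizer operations [16], [17], and choose generic coefficients as in algebraic network coding [18]. Our converse combines the fractional partitions of [11] with a comparison against independent keys, in the manner of Tyagi and Watanabe [19].

## III. Quantum Multicast in Undirected Networks: the Model and the Upper Bound

### A. The network model

A network is a connected graph $G=(V,E)$ with $m$ links, positive rational capacities $C(e)$, and terminals $T_1,\dots,T_k$, where $k\ge2$. The other nodes are relays. We write $\delta B$ for the set of links with exactly one end in $B\subseteq V$.

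In $n$ time units, link $e$ gives its two ends a maximally entangled state of any dimension $d_e\le 2^{nC(e)}$. By teleportation, this is equivalent to carrying $C(e)$ qubits per time unit, divided freely between the two directions. The nodes then apply local operations and classical communication (LOCC), with finitely many rounds and outcomes. The terminals wish to obtain the state

$$K^{-1/2}\sum_{j=1}^{K}|j\rangle^{\otimes k}.$$

The *capacity* $\kappa$ is the supremum of the limiting rates $(\log_2K)/n$ at which this is possible with fidelity tending to 1.

A *stabilizer protocol* works with qudits of some prime dimension $p$, so that $d_e=p^{c_e}$ and $K=p^r$. Each node may add qudits in basis states, apply Clifford unitaries, and measure in the standard basis. Every choice may depend on all earlier outcomes. We write $\kappa_s\le\kappa$ for the maximum rate of such protocols.

### B. Steiner strength and classical coding

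Consider the partitions of $V$ into $h\ge2$ parts, each containing a terminal. The *Steiner strength* $\eta$ is the minimum, over these partitions, of the total capacity between different parts divided by $h-1$.

The classical throughput $\chi$ of [1] is obtained by dividing each $C(e)$ between the two directions so as to maximize the smallest directed cut from $T_1$ to another terminal.

Both of our examples are *necklaces*. A necklace has a cycle of relays $v_1,\dots,v_k$, and each $T_i$ is joined to $v_i$ and $v_{i+1}$. Indices are taken modulo $k$. The $2k$ sets

$$\{T_i\},\qquad \{T_i,v_i,v_{i+1}\}\qquad(1\le i\le k)\tag{3.1}$$

cover every node twice.

Let $N_3$ be the necklace with $k=3$, capacity 1 on the relay cycle, and capacity 2 on the other six links. The boundaries of the sets (3.1) have total capacity 30. Under any orientation, at most half of this capacity enters the sets. Four of the sets contain a receiver but not $T_1$, so $\chi\le15/4$.

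On the other hand, $N_3$ has $\eta=4$. Isolating a terminal costs 4, and every two-part partition cuts the outer six-cycle at least twice. A three-part partition either cuts that cycle at least four times, or cuts it three times and also splits the relay cycle. In both cases it costs at least 8.

### C. The covering bound

Suppose each node $v$ is given a complex tensor $A_v$, with one index of range $d_e$ for each incident link $e$. For $B\subseteq V$, let $A_B$ be the contraction of the tensors in $B$ over the links inside $B$. In particular, $A_V$ is a scalar. We write $\|\cdot\|$ for the Euclidean norm.

**Lemma 1.** Let $\mathcal B$ be a family of $\ell$ node sets, each containing a terminal, such that every node lies in exactly $q<\ell$ of them. Suppose that for all dimensions and all tensors,

$$|A_V|^q\le\prod_{B\in\mathcal B}\|A_B\|.\tag{3.2}$$

Then

$$\kappa\le\frac{\sum_{B\in\mathcal B}C(\delta B)}{2(\ell-q)}.$$

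*Proof:* Take a protocol with fidelity $1-\epsilon$. We may assume that nodes keep everything they would have discarded. For each public transcript $\tau$, node $v$ then applies a single linear operator $L_v(\tau)$.

At the end, let each node $v$ privately measure all its registers in the standard basis, with outcome $x_v$. The outcome of a terminal includes its output symbol. Let $P(\tau,j)$ be the probability that the transcript is $\tau$ and all terminals output $j$. The trace distance from a pure state is at most the square root of the infidelity. Applying this for each $\tau$ and averaging gives

$$\sum_{\tau,j}\min\{P(\tau,j),\,P(\tau)/K\}\ge1-\sqrt\epsilon.\tag{3.3}$$

Take $A_v=\langle x_v|L_v(\tau)$, and define

$$P_B(\tau,x_B)=\|A_B\|^2\Big/\prod_{e\text{ meets }B}d_e .$$

This is the expectation of $\bigotimes_{v\in B}A_v^\dagger A_v$ in the initial state. In particular, $P_V$ is the true distribution of $(\tau,x)$. Let $P_B(\tau)$ be the sum of $P_B(\tau,x_B)$ over all $x_B$. Let $P_B(\tau,j)$ be the sum over those $x_B$ for which every terminal in $B$ outputs $j$.

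If $2w_e$ of the sets have $e$ on their boundary, then $q+w_e$ of them meet $e$. With $\Delta=\prod_ed_e^{w_e}$, inequality (3.2) therefore reads $P_V^{\,q}\le\Delta\prod_BP_B$.

Finner's inequality [20] states that

$$\sum_x\prod_Bg_B(x_B)^{1/q}\le\prod_B\Big(\sum_{x_B}g_B(x_B)\Big)^{1/q}$$

for nonnegative functions $g_B$, provided that each variable occurs in exactly $q$ of them. Restricting every terminal to outcomes with output $j$, we get

$$P(\tau,j)\le\Delta^{1/q}\prod_BP_B(\tau,j)^{1/q}.$$

Each $B$ contains a terminal, so $\sum_jP_B(\tau,j)\le P_B(\tau)$. Put $\theta=q/\ell$ and $R(\tau)=\prod_BP_B(\tau)^{1/q}$. Hölder's inequality gives

$$\sum_jP(\tau,j)^\theta\le\Delta^{1/\ell}R(\tau)^\theta.\tag{3.4}$$

We claim that $\sum_\tau R(\tau)\le1$. The quantities $P_B(\tau)$ are also defined for partial transcripts, and equal 1 for the empty one. When node $v$ announces a symbol $b$, we have $\sum_bP_B(\tau b)=P_B(\tau)$ for the $q$ sets containing $v$. For the other sets, $P_B(\tau b)=P_B(\tau)$. Hölder's inequality gives $\sum_bR(\tau b)\le R(\tau)$, and the claim follows by induction.

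Now use $\min\{a,b\}\le a^\theta b^{1-\theta}$ in (3.3). By (3.4) and Hölder's inequality,

$$1-\sqrt\epsilon\le\Delta^{1/\ell}K^{\theta-1}\sum_\tau R(\tau)^\theta P(\tau)^{1-\theta}\le\big(\Delta/K^{\ell-q}\big)^{1/\ell}.$$

Since $\log_2\Delta\le\frac n2\sum_BC(\delta B)$, the lemma follows. □

By the Cauchy–Schwarz inequality, the contraction of two tensors has norm at most the product of their norms. Hence (3.2) holds, with $q=1$, for every partition.

**Corollary 1** ([4]–[6])**.** In every network, $\kappa\le\eta$.

The proof of Lemma 1 uses only that the outputs are close to a common uniform key independent of the transcript. The capacities found in Theorems 2 and 3 are therefore also conference key capacities.

## IV. Maximum Stabilizer Rate: Linear Programming Formulation

From now on, $G$ is drawn in the plane with $T_1,\dots,T_k$ on the outer face, in this cyclic order. Draw disjoint *rays* from the terminals to infinity. They divide the outer face into faces $s_1,\dots,s_k$, with the ray of $T_i$ between $s_{i-1}$ and $s_i$. By a *face* we mean one of these or a bounded face of $G$.

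### A. The qFlow linear program

The program gives each face $f$ a label $u(f)\in\mathbb R^k$. We write $\mathbf e_i$ for the $i$th unit vector.

Maximize $r$

Subject to:

$$\begin{cases}
\|u(f)-u(g)\|_1\le2C(e) & \forall e,\text{ with sides } f,g \qquad (4.1)\\
u(s_i)=r\,\mathbf e_i & \forall i \qquad (4.2)\\
\sum_iu_i(f)\ge r & \forall f \qquad (4.3)
\end{cases}$$

$$u_i(f)\ge0\qquad\forall i,\ \forall f$$

We call this the *qFlow* LP. After the absolute values are linearized, it has $O(km)$ variables and constraints.

The differences of $u_i/2$ across links form a flow of value $r/2$ between $T_i$ and $T_{i+1}$. Constraints (4.1) and (4.2) thus route a ring through the terminals at rate $r/2$. Constraint (4.3) requires the $k$ flows to reach far enough into the network that together they enclose every face.

**Theorem 1.** In a planar network with all terminals on one face, the maximum rate $\kappa_s$ of stabilizer protocols equals the optimum of the *qFlow* LP. In particular, it can be computed in polynomial time.

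### B. Protocols as forms on faces

We first recall the symplectic notation [16]. The Weyl operators $W(a)$ on $c$ qudits are indexed by $a=(x,y)\in\mathbb F_p^c\times\mathbb F_p^c$, and equal $X^xZ^y$ up to a phase. Their commutation is governed by the form $[a,a']=x\cdot y'-x'\cdot y$, which we abbreviate as $x\wedge y$. For odd $p$, the phases can be chosen so that $W(a)W(a')=W(a+a')$ whenever $[a,a']=0$.

The *conjugate* of $a$ is $\bar a=(x,-y)$. Conjugation negates the form, and $W(a)\otimes W(\bar a)$ fixes the maximally entangled state. When $p=2$, we need these facts only up to phases.

Let $U=\mathbb F_p^r$. Let $\mathcal Z=U^{k+1}$, with elements $w=(\xi,z_1,\dots,z_k)$, and put

$$O_i(w)=(\xi,\ z_i-z_{i-1}).$$

The operators $\bigotimes_iW(O_i(w))$ form the stabilizer group of the GHZ state of dimension $p^r$.

A *potential* is a family of alternating forms $\Omega_f$ on $\mathcal Z$, one for each face, such that

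$$\Omega_{s_i}=\xi\wedge z_i,\qquad \operatorname{rank}(\Omega_f-\Omega_g)\le2c_e\tag{4.4}$$

for every $i$ and every link $e$ with sides $f,g$.

**Lemma 2.** Suppose each link $e$ supplies $c_e$ entangled pairs of qudits. If a stabilizer protocol produces the GHZ state of dimension $p^r$ with fidelity above $1/2$, then a potential exists. Conversely, if $p$ is odd and a potential exists, then a stabilizer protocol produces this state exactly.

*Proof:* Consider linear maps $a_{v,e}:\mathcal Z\to\mathbb F_p^{2c_e}$, one for each end $v$ of each link $e$. We require the maps at the two ends of a link to be conjugate, and

$$\sum_{e\ni v}[a_{v,e}(w),a_{v,e}(w')]=
\begin{cases}[O_i(w),O_i(w')]&\text{if } v=T_i,\\ 0&\text{if } v\text{ is a relay.}\end{cases}\tag{4.5}$$

Such maps exist if and only if a potential exists. Indeed, the pullbacks of $[\cdot,\cdot]$ from $\mathbb F_p^{2c_e}$ are exactly the alternating forms of rank at most $2c_e$. Equation (4.5) says that these forms, together with $\xi\wedge z_i-\xi\wedge z_{i-1}$ on the ray of $T_i$, obey flow conservation. In a plane graph, the circulations with values in an abelian group are exactly the differences of functions on the faces.

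Suppose that the maps exist and $p$ is odd. Each terminal $T_i$ prepares $r$ additional pairs locally. One half is its output, labelled by $O_i$. The other half is treated as one more link end, labelled by $\bar O_i$.

At each node $v$, let $S_v(w)$ be the tensor product of the Weyl operators given by the labels of its link ends. By (4.5), $w\mapsto S_v(w)$ is a representation of the abelian group $\mathcal Z$. The node measures these commuting operators and announces their eigenvalues.

For each $w$, the operator $\bigotimes_vS_v(w)\otimes\bigotimes_iW(O_i(w))$ fixes the initial state and commutes with the measurements. The output is therefore an eigenstate of every $\bigotimes_iW(O_i(w))$, with known eigenvalues. Local Weyl operators turn it into the GHZ state.

For the other direction, take a stabilizer protocol and let the nodes finally measure all qudits except the outputs. Each sequence of outcomes leaves a pure stabilizer state. Distinct stabilizer states have fidelity at most $1/p$, so some sequence leaves exactly the GHZ state. Fix this sequence, and let $L_v$ be the linear map applied by $v$.

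We use the standard correspondence between nonzero stabilizer maps and Lagrangian relations [17]. The pairs $(a,o)$ with $L_vW(a)\propto W(o)L_v$ form a Lagrangian subspace $\Lambda_v$ for the form $[a,a']-[o,o']$, and a composition of Lagrangian relations is Lagrangian.

Compose the $\Lambda_v$ by requiring conjugate labels at the two ends of each link. The result is a Lagrangian space of output labels. The output state is an eigenvector of the Weyl operator of each such label. This space is therefore $\{(O_1(w),\dots,O_k(w)):w\in\mathcal Z\}$.

Choose suitable link labels for each vector in a basis of $\mathcal Z$, and extend linearly. Equation (4.5) holds because each $\Lambda_v$ is isotropic. □

### C. Correctness of the qFlow LP

*Proof of Theorem 1:* We convert labels into a potential, and then a potential into labels.

**From labels to a potential.** Take a rational optimal solution. Scale it together with the capacities, so that $r$ and all $u_i(f)$ are even integers and each capacity is an integer $c_e$.

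For each $i$, take a finite list of alternating $r\times r$ matrices of the form $ab^{\mathsf T}-ba^{\mathsf T}$, of length $\max_f u_i(f)/2$. We require that every sum of at least $r/2$ distinct members of these lists be invertible.

This can be arranged. When the entries of all the vectors $a,b$ are indeterminates, the determinant of each such sum is a nonzero integer polynomial, since the sum specializes to the standard symplectic matrix. Choose integer values at which none of these finitely many polynomials vanishes. Then choose an odd prime $p$ that divides none of their values.

Let $J_i(f)$ be the sum of the first $u_i(f)/2$ matrices in list $i$. By (4.3), the matrix $J_f=\sum_iJ_i(f)$ is invertible. Introduce an auxiliary variable $\mu\in U$, and define an alternating form on $\mathcal Z\times U$ by

$$\Theta_f=\xi\wedge\mu+\sum_i(z_i-\mu)^{\mathsf T}J_i(f)\,(z_i'-\mu'),$$

where primes denote the second argument. By (4.1), $\operatorname{rank}(\Theta_f-\Theta_g)\le2c_e$ across each link $e$.

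Write $\Theta_f$ in blocks, and let $\Omega_f$ be the Schur complement that eliminates $\mu$:

$$\Theta_f=\begin{pmatrix}X_f&Y_f\\-Y_f^{\mathsf T}&J_f\end{pmatrix},\qquad
\Omega_f=X_f+Y_fJ_f^{-1}Y_f^{\mathsf T}.$$

The form $\Omega_f$ is alternating. Direct multiplication gives

$$\Omega_f-\Omega_g=\begin{pmatrix}I&-Y_fJ_f^{-1}\end{pmatrix}(\Theta_f-\Theta_g)\begin{pmatrix}I\\J_g^{-1}Y_g^{\mathsf T}\end{pmatrix},$$

so the rank condition in (4.4) holds.

At $s_i$, only $J_i(s_i)$ is nonzero. The substitution $\mu=z_i-\nu$ does not change the Schur complement, and turns $\Theta_{s_i}$ into

$$\xi\wedge z_i-\xi\wedge\nu+\nu^{\mathsf T}J_{s_i}\nu'.$$

Here $\nu$ is coupled only to $\xi$. Eliminating it gives, for some alternating matrix $H_i$,

$$\Omega_{s_i}=\xi\wedge z_i+\xi^{\mathsf T}H_i\xi'=\xi\wedge\big(z_i+\tfrac12H_i\xi\big).$$

Taking $z_i+\frac12H_i\xi$ as the new coordinate $z_i$, we obtain a potential. Lemma 2 gives a protocol, and repeating it achieves the optimum of the LP.

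**From a potential to labels.** By Lemma 2, every stabilizer protocol with fidelity above $1/2$ has a potential. It suffices to derive from it a solution of value $r$ for the capacities $c_e$. Scaling by $(\log_2p)/n$ then bounds the rate of the protocol by the optimum of the LP.

For each face, define

$$R_f=\{(z,t)\in U^k\times U:\ \Omega_f(w,(0,z))=\xi\cdot t\ \text{ for all } w=(\xi,\dots)\in\mathcal Z\}.$$

No nonzero element of $R_f$ has $z=0$, so $R_f$ has codimension at least $r$. Also, $R_{s_i}=\{z_i=t\}$.

For subspaces, put $\operatorname{dist}(R,R')=\dim R+\dim R'-2\dim(R\cap R')$. We claim that, with $\beta=\Omega_f-\Omega_g$,

$$\operatorname{dist}(R_f,R_g)\le\operatorname{rank}\beta.\tag{4.6}$$

Map $(z,t)$ to the class of $(0,z)$ in the nondegenerate space $\mathcal Z/\ker\beta$. On each of $R_f$ and $R_g$, the kernel of this map is $R_f\cap R_g$. If $(z,t)\in R_f$ and $(z',t')\in R_g$, then both $\Omega_f$ and $\Omega_g$ vanish on the pair $(0,z),(0,z')$. The two images are therefore orthogonal under $\beta$, and their dimensions sum to at most $\operatorname{rank}\beta$. This proves (4.6).

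Let $R_f^\circ$ be the annihilator of $R_f$ in the dual space. Passing to annihilators preserves $\operatorname{dist}$. The space $R_{s_i}^\circ$ consists of the linear functions of $z_i-t$, so these $k$ spaces are independent, and each has dimension $r$.

Let $F_0=0$, let $F_i=R_{s_1}^\circ+\dots+R_{s_i}^\circ$ for $0<i<k$, and let $F_k$ be the whole dual space. For a subspace $A$, define

$$u_i(A)=\dim(A\cap F_i)-\dim(A\cap F_{i-1}).$$

This is the dimension of the image of $A\cap F_i$ in $F_i/F_{i-1}$, so it is monotone in $A$. Moreover, $\sum_iu_i(A)=\dim A$. Comparing two subspaces with their intersection gives $\|u(A)-u(A')\|_1\le\operatorname{dist}(A,A')$.

Set $u(f)=u(R_f^\circ)$. Constraint (4.1) follows from (4.6), constraint (4.2) from the choice of the $F_i$, and constraint (4.3) from $\dim R_f^\circ\ge r$. □

### D. Comparison with the cFlow LP

Suppose (4.3) holds with equality at every face. The differences of $u_1+\dots+u_j$ across links form a flow of value $r$ from $T_1$ to $T_{j+1}$. On a link $e$, these differences start and end at zero as $j$ runs from $0$ to $k$. By (4.1), they lie in an interval of length $C(e)$. All the flows therefore fit in one orientation, and $\chi\ge r$.

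A solution can thus exceed the classical throughput only if (4.3) is strict somewhere. In $N_3$, we obtain rate 4 by labelling the triangle at $T_i$ with $2\mathbf e_{i-1}+2\mathbf e_i$ and the central face with $(2,2,2)$. The inequality is strict at the central face.

## V. Three Terminals: the Min-Max Relation

### A. The relation as a theorem

**Theorem 2.** In a planar network with three terminals on one face,

$$\kappa=\kappa_s=\eta.$$

By Corollary 1 and Theorem 1, it suffices to find a solution of the *qFlow* LP with $r=\eta$. We scale the network so that $r$ and all capacities are even integers.

Our labels will be $u_i=D_j+D_l-r$, where $\{i,j,l\}=\{1,2,3\}$ and $D_i$ is a distance to $s_i$. Distances in the planar dual of $G$ satisfy the required lower bound, but may violate (4.1) on a link across which all three decrease. We shall shorten the distances until this no longer happens.

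### B. Curve systems

A *curve system* is a finite family of curves in a closed disc. Each curve is closed or has both ends on the boundary. The curves cross transversally at finitely many points, two strands at a time. Three points are marked on the boundary, and there are exactly $r$ curve ends between any two consecutive marked points.

The components of the complement of the curves are the *cells*. We call the cells at the marked points $s_1,s_2,s_3$. The crossings divide the curves into *segments*. The *cell graph* has one edge for each segment, joining the cells on its two sides. It is connected, planar and bipartite.

Let $d$ be the distance in the cell graph, and put

$$D_i(c)=d(c,s_i),\qquad \Sigma(c)=D_1(c)+D_2(c)+D_3(c).$$

The system is *good* if $\Sigma(c)\ge2r$ for every cell $c$. The boundary provides a walk of length $r$ between any two of the $s_i$. Applying goodness at each $s_i$ shows that, in a good system, these walks are shortest paths.

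**Lemma 3.** There is a good system, and an assignment of a cell to each face of $G$, with the following properties. Face $s_i$ is assigned cell $s_i$, and the two sides of each link $e$ are assigned cells at distance at most $C(e)$.

*Proof:* Draw $G$ in a disc, with the rays ending on the boundary, and give each ray capacity $r$. Replace each link and ray by as many parallel strands as its capacity. In a small *core* disc around each node, join the strands in pairs. This is possible because their number is even. Surround each core by $2r$ small concentric circles. Each face of $G$ then has a natural cell, and the distance condition holds.

Suppose that $\Sigma(c)<2r$. There are then three paths from a point of $c$ to the marked points, with fewer than $2r$ crossings in total. Because of the circles, these paths avoid all cores. Let $F$ be the set of links and rays all of whose strands they meet. Then $C(F)<2r$.

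Every other link or ray has a strand that the paths avoid. The paths separate the three boundary arcs between the marked points. Hence deleting $F$ separates the outer ends of the three rays from each other.

If $F$ contains $3-h$ rays, its links separate the remaining $h$ terminals pairwise. The definition of $\eta$ gives $C(F)\ge(3-h)r+(h-1)\eta=2r$, a contradiction. □

We simplify this system by two operations.

- *Open* a crossing, by reconnecting its four branches without a crossing. This merges two opposite cells.
- *Erase* a closed curve that has no crossings, together with everything inside it.

Both operations only merge cells, so they never increase distances. Erasing leaves the distances between the remaining cells unchanged, so it preserves goodness.

We apply these operations for as long as the system stays good. The process terminates, since opening removes a crossing, while erasing removes a curve and adds no crossing. Call the result *reduced*. It still has the properties in Lemma 3.

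### C. The proof of the relation

An edge of the cell graph is *$i$-critical* if it lies on a shortest path to $s_i$ from some cell $c$ with $\Sigma(c)\le2r+1$.

**Lemma 4.** In a reduced system, the edge of any segment that ends at a crossing is critical for two different indices.

*Proof:* Let $f_1,f_2,f_3,f_4$ be the cells around the crossing. Open it so as to merge $f_1$ and $f_3$ into a cell $f^*$, and use primes for the new distances. Since the system was reduced, some cell $c$ has $\Sigma'(c)<2r$.

We may assume that only one of the three distances from $c$ has decreased. Indeed, if two have decreased, then two of the new shortest paths pass through $f^*$, and so $\Sigma'(f^*)\le\Sigma'(c)$. We have $D_i'(f^*)=\min\{D_i(f_1),D_i(f_3)\}$. One of $f_1,f_3$ attains at least two of these three minima, and we replace $c$ by that cell.

Let $i$ be the index whose distance has decreased. After exchanging $f_1$ and $f_3$ if necessary,

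$$D_i'(c)=d(c,f_1)+D_i(f_3)<D_i(c)\le d(c,f_1)+2+D_i(f_3).$$

The cell graph is bipartite, so the last inequality is an equality. Therefore $\Sigma(c)=\Sigma'(c)+2\le2r+1$, and both $f_1f_2f_3$ and $f_1f_4f_3$ lie on shortest paths from $c$ to $s_i$. All four edges are thus $i$-critical. Moreover, $D_i$ differs by 2 between $f_1$ and $f_3$, and takes the same value at $f_2$ and $f_4$.

The other opening gives an index $j$ for which all four edges are $j$-critical and $D_j$ differs between $f_2$ and $f_4$. Hence $j\ne i$. □

**Lemma 5.** In a good system, let $ab$ be an edge with $D_l(b)=D_l(a)-1$ for all three indices $l$. Then $ab$ is critical for at most one index.

*Proof:* Fix a shortest path $P_l$ from $b$ to each $s_l$. Suppose $ab$ is $i$-critical, with starting cell $c$. Then

$$D_i(c)=d(c,a)+D_i(a),\qquad d(c,b)=d(c,a)+1.$$

Let $j,l$ be the other two indices, in either order. Let $Q_l$ be the walk that follows a shortest path from $a$ to $c$, and then a shortest path from $c$ to $s_l$. We claim that $Q_l$ avoids $P_i\cup P_j$.

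Take a vertex $x$ of $P_i\cup P_j$. Prefixing the edge $ab$ to either path gives a shortest path, so $d(a,x)=d(b,x)+1$. On the first part of $Q_l$, every vertex is closer to $a$ than to $b$. So $x$ is not on that part.

Along $P_i$, each step decreases $D_i$ by 1 and increases $D_j$ by at most 1, and likewise along $P_j$. Hence $D_i(x)+D_j(x)\le D_i(b)+D_j(b)$. If $x$ were on the second part of $Q_l$, we would have

$$\begin{aligned}
\Sigma(c)&\ge D_l(x)+\big(D_i(a)+d(c,a)\big)+\big(D_j(a)-d(c,a)\big)\\
&=D_l(x)+D_i(b)+D_j(b)+2\\
&\ge\Sigma(x)+2\ \ge\ 2r+2.
\end{aligned}$$

This contradicts the choice of $c$, and proves the claim.

Now suppose that $ab$ is critical for two indices. Every $l$ differs from one of them. So for every $l$ there is a walk $Q_l$ from $a$ to $s_l$ that avoids both paths $P_j$ with $j\ne l$. In particular, $Q_l$ avoids $s_j$, and $P_j$ avoids $s_l$.

Draw the cell graph in the disc with each $s_l$ at its marked point. Join these points to a point $o$ by three arcs outside the disc. Together with the $P_l$ and the $Q_l$, the arcs define a continuous map into the plane of the graph $K_{3,3}$ with sides $\{a,b,o\}$ and $\{s_1,s_2,s_3\}$. Under this map, any two edges without a common end have disjoint images. By van Kampen's theorem [21], no continuous map of $K_{3,3}$ into the plane has this property. □

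*Proof of Theorem 2:* Take the reduced system. Across each edge of its cell graph, every $D_i$ changes by $+1$ or $-1$. We claim that the three signs are never equal.

Each segment ends at a crossing or on the boundary, since closed curves without crossings have been erased. If it ends at a crossing, the claim follows from Lemmas 4 and 5. Otherwise its edge lies on a boundary walk, which is a shortest path between some $s_j$ and $s_l$. Then $D_j$ and $D_l$ change in opposite directions.

Put $u_i=D_j+D_l-r$ for $\{i,j,l\}=\{1,2,3\}$. Since $d(s_j,s_l)=r$, these labels are nonnegative and satisfy (4.2). Goodness gives $\sum_iu_i=2\Sigma-3r\ge r$, which is (4.3).

By the claim, exactly one $u_i$ changes across each edge, and it changes by 2. Give each face of $G$ the label of its cell. Lemma 3 then yields (4.1), so the optimum of the *qFlow* LP is at least $\eta$. By Theorem 1 and Corollary 1, $\eta\le\kappa_s\le\kappa\le\eta$. □

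## VI. Five Terminals: a Bound Below the Steiner Strength

Theorem 2 might suggest that quantum protocols always achieve the Steiner strength. They do not, even within our class of networks. Let $N_5$ be the necklace with five terminals and unit capacities.

**Theorem 3.** The network $N_5$ has $\eta=2$ and $\kappa=\kappa_s=15/8$.

*Proof:* We compute the strength, give a solution of the LP, and then prove the converse.

**The Steiner strength.** Isolating one terminal shows that $\eta\le2$. Now consider a partition into $h\le5$ parts, and its effect on the five triangles $T_iv_iv_{i+1}$. Suppose that $a$ triangles are split in two with their relays together, $b$ are split in two with their relays apart, and $c$ are split in three. The partition costs $2a+2b+3c$.

Counting the components that remain after the cut links are deleted gives $h\le a+c+\max\{b+c,1\}$. If $c\le2$, it follows that the cost is at least $2(h-1)$. If $c\ge3$, the cost is at least $9>2(h-1)$. Hence $\eta=2$.

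**Achievability.** Label the central face with $3/8$ in every coordinate. Label the triangle at $T_i$ with $7/8$ in coordinates $i-1$ and $i$, and with $1/24$ in the other three. With $r=15/8$, every label sums to $r$, and the labels on the two sides of each link are at $\ell_1$-distance 2. Theorem 1 gives $\kappa_s\ge15/8$.

**The converse.** We apply Lemma 1 to the sets (3.1), with $\ell=10$ and $q=2$. Their boundaries have total capacity $5\cdot2+5\cdot4=30$. The lemma will give $\kappa\le30/16$ once we verify (3.2).

Regard the tensor at $v_i$ as a matrix $X_i$. Its rows are indexed by the links to $v_{i-1}$ and $T_{i-1}$, and its columns by the links to $v_{i+1}$ and $T_i$. Regard the tensor at $T_i$ as a matrix $t_i$. Put $Y_i=I\otimes t_i$, where $I$ acts on the link $v_iv_{i+1}$.

The contraction over $\{T_i,v_i,v_{i+1}\}$ is then $X_iY_iX_{i+1}$, and

$$A_V=\operatorname{tr}M,\qquad M=X_1Y_1X_2Y_2\cdots X_5Y_5 .$$

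Going twice around the necklace, we meet each of the ten sets once:

$$M^2=(X_1Y_1X_2)\,Y_2\,(X_3Y_3X_4)\,Y_4\,(X_5Y_5X_1)\,Y_1\,(X_2Y_2X_3)\,Y_3\,(X_4Y_4X_5)\,Y_5 .$$

Let $\|X\|_\alpha$ be the $\ell_\alpha$ quasi-norm of the singular values of $X$. We use two standard facts [22, Sec. 3.3], valid for all exponents in $(0,\infty]$:

- The $\ell_\alpha$ quasi-norm of the eigenvalues of a square matrix $X$ is at most $\|X\|_\alpha$.
- If $1/\alpha=1/\beta+1/\gamma$, then $\|XY\|_\alpha\le\|X\|_\beta\|Y\|_\gamma$.

Since $\|Y_i\|_\infty\le\|t_i\|_2$, the second fact gives

$$\|M^2\|_{2/5}\le\prod_{i=1}^5\|X_iY_iX_{i+1}\|_2\,\|t_i\|_2 .$$

If $\lambda_j$ are the eigenvalues of $M$, the first fact gives

$$|\operatorname{tr}M|^2\le\Big(\sum_j|\lambda_j|\Big)^2\le\Big(\sum_j|\lambda_j|^{4/5}\Big)^{5/2}\le\|M^2\|_{2/5}.$$

Together, these inequalities are (3.2). □

The last step shows why the two necklaces behave differently. In $N_3$, the same argument controls only $\sum_j|\lambda_j|^{4/3}$, which gives no bound on the trace independent of the dimension. The corresponding bound $15/4$ is in fact false there, since Theorem 2 gives $\kappa=4$.

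## VII. Concluding Remarks

We have studied the maximum multicast throughput of planar quantum networks with all terminals on one face. For stabilizer protocols it is given by a linear program, as classical throughput is in [1]. With three terminals, these protocols are optimal among all LOCC protocols, and the capacity is exactly the Steiner strength. With five terminals, the Steiner strength can be out of reach of every protocol.

Three questions remain open. We do not know whether Theorem 2 holds for four terminals. We do not know whether it holds for three terminals without the assumption on the drawing. Finally, we do not know whether the *qFlow* LP bounds all LOCC protocols for every number of terminals, as it does in Theorems 2 and 3.

## References

[1] Z. Li, B. Li, and L. C. Lau, "On Achieving Maximum Multicast Throughput in Undirected Networks," *IEEE Transactions on Information Theory*, vol. 52, no. 6, 2006.

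[2] R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, "Network Information Flow," *IEEE Transactions on Information Theory*, vol. 46, no. 4, 2000.

[3] C. H. Bennett, G. Brassard, C. Crépeau, R. Jozsa, A. Peres, and W. K. Wootters, "Teleporting an Unknown Quantum State via Dual Classical and Einstein-Podolsky-Rosen Channels," *Physical Review Letters*, vol. 70, 1993.

[4] S. Shekhar and D. Elkouss, "An Entanglement Monotone for GHZ Distillation," arXiv:2611.37558, 2026.

[5] H. Sun, "The Capacity of Conference Key Agreement over GHZ Networks," arXiv:2611.32886, 2026.

[6] M. Ishihara, W. Roga, and M. Takeoka, "Fundamental Limits of Multipartite Entanglement and Common Key Distribution in Quantum Networks," arXiv:2611.38674, 2026.

[7] S. Bäuml, K. Azuma, G. Kato, and D. Elkouss, "Linear Programs for Entanglement and Key Distribution in the Quantum Internet," *Communications Physics*, vol. 3, 2020.

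[8] H. Kobayashi, F. Le Gall, H. Nishimura, and M. Rötteler, "Perfect Quantum Network Communication Protocol Based on Classical Network Coding," in *Proc. of IEEE ISIT*, 2010.

[9] P. Vrana and M. Christandl, "Distillation of Greenberger–Horne–Zeilinger States by Combinatorial Methods," *IEEE Transactions on Information Theory*, vol. 65, no. 9, 2019.

[10] F. Salek and A. Winter, "Multi-User Distillation of Common Randomness and Entanglement from Quantum States," *IEEE Transactions on Information Theory*, vol. 68, no. 2, 2022.

[11] I. Csiszár and P. Narayan, "Secrecy Capacities for Multiple Terminals," *IEEE Transactions on Information Theory*, vol. 50, no. 12, 2004.

[12] J. Neumann, H. Kampermann, D. Bruß, and A. Trushechkin, "Bounds on Quantum Conference Key Agreement in Pair-Entangled Networks," arXiv:2605.18399, 2026.

[13] R. Hassin, "Maximum Flow in (s,t) Planar Networks," *Information Processing Letters*, vol. 13, 1981.

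[14] H. Okamura and P. D. Seymour, "Multicommodity Flows in Planar Graphs," *Journal of Combinatorial Theory, Series B*, vol. 31, 1981.

[15] A. Schrijver, "Decomposition of Graphs on Surfaces and a Homotopic Circulation Theorem," *Journal of Combinatorial Theory, Series B*, vol. 51, 1991.

[16] D. Gross, "Hudson's Theorem for Finite-Dimensional Quantum Systems," *Journal of Mathematical Physics*, vol. 47, 2006.

[17] C. Comfort and A. Kissinger, "A Graphical Calculus for Lagrangian Relations," in *Proc. of Applied Category Theory*, 2021.

[18] R. Koetter and M. Médard, "An Algebraic Approach to Network Coding," *IEEE/ACM Transactions on Networking*, vol. 11, no. 5, 2003.

[19] H. Tyagi and S. Watanabe, "Converses for Secret Key Agreement and Secure Computing," *IEEE Transactions on Information Theory*, vol. 61, no. 9, 2015.

[20] H. Finner, "A Generalization of Hölder's Inequality and Some Probability Inequalities," *Annals of Probability*, vol. 20, no. 4, 1992.

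[21] E. R. van Kampen, "Komplexe in euklidischen Räumen," *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg*, vol. 9, 1933.

[22] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*. Cambridge University Press, 1991.
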